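# A Sparse Helly Theorem for Approximate Verification of Alignments with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many convex feasibility tests it takes to prove that an alignment with outliers is nearly optimal. There are $m$ correspondences, each confining $n$ parameters to an arbitrary convex set, and $n$ is fixed. For every small $\varepsilon>0$ and all large $m$, we show that one list of $O(m\varepsilon^{-n}\log(1/\varepsilon))$ tests, with $n+1$ correspondences each, determines the maximum consensus to within $\varepsilon m$. The list is chosen before the data are seen. It works for every instance and every outlier rate. No deterministic procedure that uses only the outcomes of such tests does better by more than a constant factor.

The theorem also gives a cutting lemma for arbitrary compact convex sets. It reduces any instance, without loss, to polynomially many in $1/\varepsilon$ subproblems with at most $\varepsilon m$ outliers each. Finally, for $n\ge2$, we prove that verification by weighted blocks of $s$ correspondences has worst-case error $\Theta(ms^{-(n+1)/(2n)})$.

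## 1. Introduction

A large consensus set is its own proof that a good transformation exists. Proving that no better one exists is harder. Olsson, Enqvist and Kahl [1] proposed to do this with feasibility tests on small subsets of the data, since every inconsistent subset contains an outlier. With disjoint subsets, their method handles outlier rates up to about $1/n$. They suggested overlapping subsets for higher rates, and observed that this eventually leads to testing every subset of size $n+1$.

This leaves open what lies between the two extremes. Which lists of tests are useful, and how long must they be? We answer this for verification up to an additive error $g$.

- **Which tests.** Up to a factor depending on $n$, the worst-case error of a fixed list equals the size of its largest *hole*, plus a constant. A hole consists of $n+1$ disjoint groups such that no test takes one element from each (Theorem 3.7).
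- **How many.** The optimal number of tests of size $n+1$ is $\Theta\big(m^{n+1}\min\{1,\,g^{-n}\log(m/g)\}\big)$, provided that $g$ and $m/g$ exceed a constant. For $g=\varepsilon m$ this is linear in $m$. A procedure that sees only the outcomes and never errs can save at most the logarithm by using randomness or larger tests (Theorem 3.8).
- **Fewer outliers.** For compact constraints, the parameter space can be covered by $(m/g)^{O(1)}$ simplices such that the constraints meeting each one are consistent after $2g$ deletions (Theorem 3.9).
- **How large blocks.** For $n\ge2$, the outlier rate that the best weighted blocks of size $s$ can certify falls short of the true rate by $\Theta(s^{-(n+1)/(2n)})$ in the worst case (Theorem 5.14).

Convexity of the constraints is the only structural assumption. The results have three limitations. The constants depend on $n$ and are large. The guarantees are additive, so exact optimality is guaranteed to be verified only under a gap condition (Corollary 4.13). The exponent in Theorem 3.9 is not shown to be optimal.

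### 1.1. Related Work

Maximum consensus can be computed in time $m^{O(n)}$ [1, 2], and the problem is W[1]-hard in $n$ [3]. The step in [1] that assumes a correspondence to be an inlier and then refutes this reappears in guaranteed outlier removal [4] and in tree search [5]. Semidefinite certificates are developed in [6]. For exact verification with $k$ outliers, a theorem of Bollobás [7] shows that $\binom{k+n}{n+1}$ well-chosen tests suffice. Montejano and Oliveros [8] bound the number of constraints involved.

By the fractional Helly theorem [9], random tests are likely to detect that a given family is far from consistent [10]. Our list has to work for all families at once. The closest results of this kind that we know are the geometric expanders of Fox, Gromov, Lafforgue, Naor and Pach [11] and Tancer's theorem on projective planes [12]. Both obtain a point in a positive fraction of the sets from sparse intersection data. We need a point in nearly all the sets, inside every subfamily. Our proof uses a density theorem from [11]. The halfspace case of Proposition 3.6 is a form of Schnider's bound on enclosing depth [13]. For $n=1$, the count in Theorem 3.8 corresponds to the known bound for dispersers [14].

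For constraints of bounded algebraic complexity, cuttings [15], deterministic approximations [16] and discrepancy bounds [17] are classical. They do not apply directly to convex sets, which have infinite VC-dimension. For those, sampling bounds [18] give a relative block error of about $s^{-1/2}$. Our exponent is that of Matoušek [17], whose chaining argument we adapt. It has also recently appeared for Tverberg partitions with tolerance [19].

## 2. Problem Formulation

Let $H=\{1,\dots,m\}$ index the correspondences. Let $C_i\subseteq\mathbb R^n$ be the set of parameters for which correspondence $i$ is within the tolerance. We assume that each $C_i$ is convex, and write $I(t)=\{i:t\in C_i\}$. A set $S\subseteq H$ is *consistent* if $S\subseteq I(t)$ for some $t$. The maximum consensus is
$$\omega=\max_t|I(t)|.$$
Let $k(S)$ be the least number of deletions that make $S$ consistent. Implied constants depend only on $n$ unless stated otherwise.

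A *test* decides whether a subset is consistent, and it *fails* if the subset is not. A *design* $G$ is a family of $(n+1)$-element tests that does not depend on the sets $C_i$. A set $S$ *passes* if it contains no failed test of $G$. The *error* $e(G)$ is the largest value of $k(S)$ over all instances and all passing sets $S$.

Consistent sets pass. So if $u$ is the size of the largest passing set, then
$$u-e(G)\le\omega\le u. \tag{1}$$
The number $u$ depends only on the outcomes of the tests.

A *transversal* of disjoint sets $A_0,\dots,A_n$ consists of one element from each. The sets form a *hole of size $b$* if each has $b$ elements and no transversal belongs to $G$. Let $b(G)$ be the largest size of a hole.

**Example 2.1. Alignment problems.** Planar similarity estimation, triangulation, homography estimation and projective camera pose give convex sets $C_i$, with $n=4,3,8,11$ respectively [1].

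**Example 2.2. Hiding outliers in a hole.** Let $A_0,\dots,A_n$ be a hole of size $b$, and take a simplex in $\mathbb R^n$. Let $C_i$ be its $j$-th facet for $i\in A_j$, and the whole simplex for all other $i$. A set is inconsistent exactly when it meets every $A_j$. Hence no test of $G$ fails, although $k(H)=b$.

Tests confined to disjoint blocks of bounded size leave holes of linear size. Fixed tests of bounded size must therefore overlap if the error is to be small.

## 3. Theory

### 3.1. Bases and Halfspaces

By Helly's theorem, every inconsistent set has an inconsistent subset with at most $n+1$ elements. This fact alone does not bound $e(G)$, since it allows the untested subsets to be exactly the inconsistent ones. More geometry is needed.

Whenever only consistency matters, we may assume that the sets are compact. Choose one point from each nonempty intersection of the $C_i$, and replace $C_i$ by the convex hull of the chosen points in it. This shrinks the sets and preserves the consistent subsets. Let $K$ be a ball containing all the sets. For consistent $S$, let $x(S)$ be the lexicographically smallest point of $K\cap\bigcap_{i\in S}C_i$.

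The next two lemmas are standard.

**Lemma 3.3.** *Every consistent $S$ has a subset $B$ with $|B|\le n$ and $x(B)=x(S)$.*

*Proof.* The points of $K$ that precede $x(S)$ form a convex set. This set and the $C_i$, $i\in S$, have no common point. By Helly's theorem, some $n+1$ or fewer of them have none. The first set is among these, since $S$ is consistent. Let $B$ index the others. □

An *open halfspace* is a set $\{t:a\cdot t<\beta\}$, where we allow $a=0$.

**Lemma 3.4.** *Finitely many compact convex sets $C_i$ with no common point are contained in open halfspaces $D_i\supseteq C_i$ with no common point.*

*Proof.* This is trivial if some $C_i$ is empty. Otherwise, strictly separate the product of the $C_i$ from the diagonal subspace $\{(t,\dots,t)\}$. This gives vectors $a_i$ with $\sum a_i=0$ and $\sum_i\max_{t\in C_i}a_i\cdot t<0$. Choose $\beta_i$ slightly above these maxima, so that $\sum\beta_i<0$. The inequalities $a_i\cdot t<\beta_i$ add up to a contradiction. □

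We also use the following density theorem.

**Theorem 3.5 ([11]).** *Let $R$ be a semialgebraic relation on $(n+1)$-tuples of points of $\mathbb R^d$, and let $\eta>0$. There is $c'>0$, depending only on $R$ and $\eta$, with the following property. If $P\subset\mathbb R^d$ is finite and at least $\eta|P|^{n+1}$ tuples from $P$ satisfy $R$, then there are $P_0,\dots,P_n\subseteq P$, each of size at least $c'|P|$, with $P_0\times\dots\times P_n\subseteq R$.*

### 3.2. Main Theorem

The main step starts from disjoint inconsistent subsets, as in [1]. Because they are disjoint, each convex set in them can be replaced by a single halfspace.

**Proposition 3.6.** *There is $c=c(n)>0$ such that every $S\subseteq H$ contains $n+1$ disjoint sets of size $\lfloor c\,k(S)\rfloor$ all of whose transversals are inconsistent.*

*Proof.* Assume that $k(S)>0$ and that the sets are compact. Take a maximal collection of disjoint inconsistent subsets of $S$, each of size at most $n+1$. Let $P$ be their union. By Helly's theorem $S\setminus P$ is consistent, so $|P|\ge k(S)$.

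Apply Lemma 3.4 to each subset in the collection. This gives one halfspace $D_i=\{t:a_i\cdot t<\beta_i\}\supseteq C_i$ for each $i\in P$. Every point misses a halfspace from each subset, so it misses at least $|P|/(n+1)$ of the $D_i$.

Draw $q$ independent uniform indices from $P$. Apply Lemma 3.3 to a compact version of the family $(D_i)$. If the drawn halfspaces have a common point, then some $n$ of the draws determine a point that lies in all the others. This has probability at most
$$\binom qn\Big(\frac n{n+1}\Big)^{q-n},$$
which is at most $1/2$ for a suitable $q=q(n)$. By Helly's theorem and a union bound, $n+1$ independent draws therefore have no common point with probability at least $\eta=\frac12\binom q{n+1}^{-1}$.

Represent $i$ by the point $(a_i,\beta_i,i)\in\mathbb R^{n+2}$. That $n+1$ open halfspaces have no common point is a semialgebraic relation depending only on $n$. Theorem 3.5 gives sets $P_0,\dots,P_n$ of size at least $c'|P|$. Choose from them, one after another, disjoint subsets of size $\lfloor c'k(S)/(n+1)\rfloor$. Their transversals are inconsistent because $C_i\subseteq D_i$. □

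**Theorem 3.7 (Sparse Helly theorem).** *There is $C=C(n)$ such that every design satisfies*
$$b(G)\le e(G)\le C\,(b(G)+1).$$

*Proof.* The first inequality is Example 2.2. If $S$ passes, then the sets in Proposition 3.6 form a hole. Hence $\lfloor c\,k(S)\rfloor\le b(G)$, and we can take $C=1/c$. □

We can now count tests. A procedure *locates $\omega$ within $g$* if, from test outcomes alone, it always returns an interval of length $g$ that contains $\omega$. By (1), a design with error at most $g$ does this.

**Theorem 3.8.** *There is $g_0=g_0(n)$ such that the following holds for integers $g_0\le g\le m/g_0$. Put*
$$T=m^{n+1}\min\Big\{1,\frac{\ln(m/g)}{g^n}\Big\}.$$

*(a) Some design with $O(T)$ tests has error at most $g$.*

*(b) Every deterministic procedure that locates $\omega$ within $g$ by tests of size at most $n+1$ needs $\Omega(T)$ tests on some instance, even if it chooses them adaptively.*

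*(c) Every procedure that locates $\omega$ within $g$ needs $\Omega(m^{n+1}/g^n)$ tests on some instance, even with randomization and tests of any size.*

*Proof.* (a) Let $b=\lfloor g/C\rfloor\ge1$. By Theorem 3.7 it suffices to exclude holes of size $b$. Include each $(n+1)$-set independently with probability
$$p=\min\{1,\;2(n+1)b^{-n}\ln(em/b)\}.$$
If $p=1$ there is no such hole. Otherwise the expected number of them is at most
$$(em/b)^{(n+1)b}\,e^{-pb^{n+1}}=(em/b)^{-(n+1)b}<1/4.$$
With probability at least $1/2$ there are at most $2pm^{n+1}=O(T)$ tests. Some outcome therefore has both properties.

(b) Run the procedure on an instance in which $H$ is consistent. Let $G$ consist of its tests of size $n+1$. Then $G$ has no hole of size $g+1$. Otherwise Example 2.2 would give the same outcomes with $\omega=m-g-1$.

We bound $|G|$ by a counting argument that goes back to Erdős [20]. Put $p=(n+1)!\,|G|/m^{n+1}$ and $\ell=2(n+1)(g+1)$. Draw $n+1$ lists of $\ell$ independent uniform indices. Let $Q$ be the probability that no choice of one entry from each list is a test of $G$. Given all the other lists, the entries of one list satisfy this condition independently. Applying Jensen's inequality to each list in turn gives
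$$Q\ge(1-p)^{\ell^{n+1}}.$$

If the condition holds and every list has at least $\ell/2$ distinct entries, we can select a hole of size $g+1$. So some list must have more than $\ell/2$ repetitions. Given the earlier entries, an entry is a repetition with probability at most $\ell/m$. Hence
$$Q\le(n+1)2^\ell(\ell/m)^{\ell/2}\le(8\ell/m)^{\ell/2}.$$
Either $p\ge1/2$, or $1-p\ge e^{-2p}$ and then $p\ge\ln\big(m/(8\ell)\big)/(4\ell^n)$. For large $g_0$, both cases give $|G|=\Omega(T)$.

(c) Let the $C_i$ be hyperplanes in general position, so that $\omega=n$. Fix a run of the procedure, and suppose that it makes $T'$ tests with more than $n$ elements. Put $a=2(g+n+1)$. A random $a$-subset of $H$ contains on average at most $T'(a/m)^{n+1}$ of these tests.

Suppose that this is at most $a/2$. Deleting one element from each contained test leaves, for some choice of the subset, a set $S$ with $|S|\ge g+n+1$ that contains none. Form a second instance in which the hyperplanes of $S$ pass through the origin and everything else is generic. A set is now consistent exactly when it has at most $n$ elements or lies in $S$. The outcomes are unchanged but $\omega\ge n+g+1$, a contradiction. Thus $T'>m^{n+1}/(2a^n)$. □

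In particular, an optimal design contains a constant fraction of all $(n+1)$-subsets only when $g=O((\log m)^{1/n})$.

### 3.3. A Reduction to Few Outliers

We use the cutting theorem [15]. Given $h$ hyperplanes and $1\le r\le h$, one can cover $\mathbb R^n$ by $O(r^n)$ closed, full-dimensional, possibly unbounded simplices, so that each interior meets at most $h/r$ of the hyperplanes. The cover can be computed deterministically in time $O(hr^{n-1})$.

No such statement holds for the boundaries of convex sets, since all the boundaries may coincide. The following version does hold.

**Theorem 3.9.** *Let the $C_i$ be compact and convex, and let $g$ be as in Theorem 3.8. Then $\mathbb R^n$ can be covered by*
$$O\big((m/g)^{n(n+1)}\ln^n(m/g)\big)$$
*simplices $\Delta$, each with a set $J(\Delta)\subseteq H$, such that $J(\Delta)$ contains every $i$ with $C_i\cap\Delta\ne\emptyset$, and $k(J(\Delta))\le2g$.*

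*Proof.* Take the design of Theorem 3.8(a). Apply Lemma 3.4 to each failed test, and let correspondence $i$ *own* the halfspaces obtained for $C_i$. There are $h=O(T)$ boundary hyperplanes, which we may take to be distinct. If $h\le g$, use $\mathbb R^n$ as the only cell. Otherwise take a cutting with $r=h/g$. It has the stated size.

Let $J(\Delta)$ consist of those $i$ all of whose halfspaces meet $\Delta$. This includes every $i$ with $C_i\cap\Delta\neq\emptyset$. Delete from $J(\Delta)$ the owners of the at most $g$ hyperplanes that meet the interior of $\Delta$. Call the remaining set $S$.

A halfspace owned by an element of $S$ is open and meets $\Delta$, and its boundary avoids the interior of $\Delta$. It therefore contains that interior. The halfspaces of a failed test have no common point, so $S$ contains no failed test. Hence $k(S)\le g$ and $k(J(\Delta))\le2g$. □

Every consistent set lies in some $J(\Delta)$, so
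$$\omega=\max_\Delta\big(|J(\Delta)|-k(J(\Delta))\big). \tag{2}$$
This identity is exact, and the number of subproblems depends only on $n$ and $m/g$. By Section 3.1, sets $J$ that contain every consistent set between them and have $k(J)\le 2g$ also exist without compactness. Hyperplanes in general position show that $\Omega((m/g)^n)$ of them may be needed.

## 4. Algorithms

Finding the largest passing set in (1) is a hitting set problem. We give two ways of avoiding it.

### 4.1. Bounding the Optimum

Suppose that the sets are compact and that a failed test returns halfspaces as in Lemma 3.4. These are a dual certificate of infeasibility.

**Algorithm 4.10.**

- Run the tests of the design in Theorem 3.8(a) and collect the halfspaces.
- Compute the cutting and the sets $J(\Delta)$ of Theorem 3.9.
- Return $U=\max_\Delta|J(\Delta)|$.

By (2), $\omega\le U\le\omega+2g$. For fixed $n$ and $g/m$, the algorithm uses $O(m)$ tests and $O(m)$ arithmetic operations. The inequality $\omega\le U$ holds for any design, so a poor design cannot produce a false certificate.

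*Remark.* Explicit designs exist at a polynomial cost in $m/g$. Take a graph on $H$ in which any two sets of size at least $b/2$ are joined by an edge. Test all paths with $n+1$ vertices. Given disjoint sets $A_0,\dots,A_n$ of size $b$, induction shows that more than half of $A_j$ is reached by paths through $A_0,\dots,A_{j-1}$. So there is no hole of size $b$. Explicit expanders of degree $(m/b)^{O(1)}$ have the required property [21].

### 4.2. Optimality Verification

The second method needs only yes-or-no answers. For weights $w\in\mathbb R^H_{\ge0}$, put $\omega(w)=\max_t w(I(t))$.

**Definition 4.11.** A *block certificate of block size $s$* is a decomposition $\mathbf 1=\sum_v w_v$ into nonnegative vectors with at most $s$ nonzero entries each. Its *value* is $\sum_v\omega(w_v)$.

The value is always at least $\omega$. By Helly's theorem, each term is determined by tests of size at most $n+1$ inside its block. The scheme of [1] uses disjoint blocks with unit weights.

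**Theorem 4.12.** *For every $m$ and $0<\varepsilon<1/2$ there is an explicit block certificate, independent of the data, with at most $m$ blocks of size $\varepsilon^{-O(1)}$, whose value is at most $\omega+\varepsilon m$ on every instance.*

*Proof.* We may assume that $\varepsilon\le1/g_0$. If $m<8g_0/\varepsilon$, use a single block. Otherwise put $g=\lfloor\varepsilon m/4\rfloor$. Let $N=\varepsilon^{-O(1)}$ bound the number of sets $J$ in Theorem 3.9.

Take a regular multigraph on $H$ whose normalized adjacency matrix has all nontrivial eigenvalues at most $\lambda=\varepsilon/(2\sqrt N)$ in absolute value. Explicit ones of degree $\lambda^{-O(1)}$ exist [21]. Let $w_v$ be row $v$ of this matrix. The rows sum to $\mathbf 1$.

For each $J$, the numbers $\delta_{v,J}=w_v(J)-|J|/m$ satisfy $\sum_v\delta_{v,J}^2\le\lambda^2m$. Each consistent set lies in some $J$, and $|J|\le\omega+2g$. By the Cauchy–Schwarz inequality,
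$$\sum_v\omega(w_v)\le\omega+2g+\sum_v\Big(\sum_J\delta_{v,J}^2\Big)^{1/2}\le\omega+2g+\lambda m\sqrt N\le\omega+\varepsilon m.\qquad\square$$

We now add the idea from [1] of assuming that one outlier is an inlier.

**Corollary 4.13.** *Let $I$ be consistent. Suppose that every consistent set not contained in $I$ has at most $|I|-\varepsilon m$ elements. Then optimality of $I$ can be verified deterministically with $m\,\varepsilon^{-O(1)}$ tests per outlier, whatever the outlier rate.*

*Proof.* For each $i\notin I$ with $C_i\neq\emptyset$, apply Theorem 4.12 to the convex sets $C_j\cap C_i$, $j\in H$. The value is at most $|I|$. This proves that no larger consistent set contains $i$. Any larger consistent set would have to contain such an $i$. □

## 5. The Optimal Block Size

The blocks can be much smaller if they may depend on the data.

**Theorem 5.14.** *Let $n\ge2$, $s\ge1$ and $\gamma=(n+1)/(2n)$.*

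*(a) Every instance has a block certificate of block size $s$, with at most $m+1$ blocks, of value $\omega+O(ms^{-\gamma})$.*

*(b) There are instances with arbitrarily large $m$ on which every block certificate of block size $s$ has value $\omega+\Omega(ms^{-\gamma})$.*

Part (a) is an existence statement. Part (b) concerns a single certificate, and does not cover repeated discarding of outliers.

### 5.1. The Upper Bound

Assume that the sets are compact. Let $w$ have $p$ nonzero entries, scaled so that $w(H)=p$. Put $d(x,y)=w(I(x)\triangle I(y))$. Haussler's packing bound [22] is not available for convex sets. We prove it for a subclass of points that turns out to be enough. Define
$$\psi(x,y)=3w(I(x)\setminus I(y))-w(I(y)\setminus I(x)).$$
Call $y$ *stable* if $\psi(y,z)\ge0$ for all $z$.

**Lemma 5.15.** *For every $x$ there is a stable $y$ with $\psi(x,y)\le0$. For $0<r\le p$, a set of stable points with pairwise distances above $r$ has at most $C_0(p/r)^n$ elements, where $C_0=C_0(n)$.*

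*Proof.* We have $\psi(x,y)=2w(I(x)\setminus I(y))+w(I(x))-w(I(y))$, so $\psi$ satisfies the triangle inequality. Let $y$ minimize $\psi(x,\cdot)$. Then $\psi(x,y)\le\psi(x,x)=0$, and $\psi(y,z)\ge\psi(x,z)-\psi(x,y)\ge0$ for all $z$.

For the second claim, draw $q=\lceil16np/r\rceil$ independent indices with probabilities $w_i/p$. Let $R$ be the set drawn, and put $y^*=x(R\cap I(y))$. By Lemma 3.3, $y^*$ takes at most $(q+1)^n$ values as $y$ varies.

We use the sampling argument of [23]. A further draw that falls in $I(y)\setminus I(y^*)$ changes $y^*$. Among $q+1$ draws, there are at most $n$ whose removal changes this point. By symmetry,
$$\mathbb E\,w(I(y)\setminus I(y^*))\le np/(q+1)\le r/16.$$
So this weight is at most $r/8$ with probability at least $1/2$. For stable $y$ it then follows that $d(y,y^*)\le r/2$. For some sample this holds for at least half of the given points, and these have distinct $y^*$. Hence there are at most $2(q+1)^n$ points. □

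We need the partial colouring theorem of Lovett and Meka [24], in its limiting form. Let $v_j\in\mathbb R^u$ and $\theta_j\ge0$ satisfy $\sum_je^{-\theta_j^2/16}\le u/16$. Then some $\chi\in[-1,1]^u$ has $|\chi\cdot v_j|\le\theta_j\|v_j\|_2$ for all $j$, and $|\chi_i|=1$ for at least $u/2$ indices.

**Lemma 5.16.** *If $p\ge p_0(n)$, then $w=\frac12(w^++w^-)$ for nonnegative vectors of total weight $p$ with*
$$\omega(w^\pm)\le\omega(w)+O(p^{1-\gamma}).$$
*One of the two has at most $7p/8$ nonzero entries.*

*Proof.* Let $V=\{i:0<w_i\le2\}$, so $|V|\ge p/2$. For $S\subseteq H$, let $v(S)\in\mathbb R^V$ have entries $w_i$ on $S\cap V$ and zero elsewhere.

For $0\le j\le\lceil\log_2p\rceil$, choose a maximal set $Y_j$ of stable points with pairwise distances above $p2^{-j}$. Then $|Y_j|\le C_02^{jn}$. For $j\ge1$, give each $y\in Y_j$ a parent $y'\in Y_{j-1}$ within distance $p2^{1-j}$, and put $v_{j,y}=v(I(y))-v(I(y'))$. For $j=0$ put $v_{0,y}=v(I(y))$. In all cases $\|v_{j,y}\|_2^2\le4p2^{-j}$.

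Let $X$ consist of the points $x(B)$, for consistent sets $B$ of at most $n$ indices of positive weight. Then $|X|\le(p+1)^n$. For $x\in X$, choose a stable $y_x$ with $\psi(x,y_x)\le0$, and put $A_x=I(y_x)\setminus I(x)$.

Let $j_0$ be the largest integer with $C_02^{j_0n}\le p/200$. Apply the partial colouring theorem to

- each $v_{j,y}$, with $\theta^2=32n\max\{0,j-j_0\}$;
- each $v(A_x)$, with $\theta^2=16n\ln(p+1)$;
- $v(H)$, with $\theta=0$.

The sum in its hypothesis is at most $3p/200+2\le p/32$. Extend $\chi$ by zero and put $w_i^\pm=w_i(1\pm\chi_i)$. Both vectors have total weight $p$. At least $p/8$ entries of $\chi$ equal the same one of $\pm1$, which gives the claim on the support.

A stable point $y$ is within distance $1$ of the last set $Y_j$. Following the parents from there gives
$$|w^\pm(I(y))-w(I(y))|\le1+\sum_{j>j_0}\sqrt{32n(j-j_0)\cdot4p2^{-j}}=O(p^{1-\gamma}).$$

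Now let $x\in X$ and $B_x=I(x)\setminus I(y_x)$. Then $w^\pm(B_x)\le2w(B_x)\le\frac23w(A_x)$. Hence
$$w^\pm(I(x))-w^\pm(I(y_x))\le-\tfrac13w(A_x)+\sqrt{32n\ln(p+1)\,w(A_x)}\le24n\ln(p+1).$$
By Lemma 3.3, $\omega(w^\pm)$ is attained on $X$. Since $\gamma<1$, the logarithm is absorbed. □

*Proof of Theorem 5.14(a).* We may assume that $s\ge p_0$, since singleton blocks have value at most $m$. Extend Definition 4.11 to decompositions of any $w\ne0$. Call the infimum of $(\text{value}-\omega(w))/w(H)$ the *loss* of $w$. Let $E(p)$ be the supremum of the loss over all $w$ with at most $p$ nonzero entries. Then $E(p)\le1$, and $E(p)=0$ for $p\le s$.

By Lemma 5.16, a vector with exactly $p>s$ nonzero entries has loss at most $\frac12E(p)+\frac12E(7p/8)+O(p^{-\gamma})$. Therefore
$$E(p)\le\max\{E(p-1),\;E(7p/8)+O(p^{-\gamma})\}.$$
Unrolling this gives a geometric series, so $E(m)=O(s^{-\gamma})$. Carathéodory's theorem for cones, applied to the vectors $(w_v,\omega(w_v))\in\mathbb R^{m+1}$, reduces the number of blocks to $m+1$. □

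### 5.2. The Lower Bound

We use a form of Kashin's theorem for random signs (see [25]). There are absolute constants $\kappa,c_1,C_1>0$ such that, for every $\mu$, some $\kappa\mu\times\mu$ matrix $A$ with entries $\pm1$ satisfies
$$\|Az\|_1\ge2c_1\mu\|z\|_2,\qquad\|Az\|_2\le C_1\sqrt\mu\,\|z\|_2\qquad\text{for all }z.$$

Let $\mu$ be even and $\rho=C_1^2/c_1$. Taking $z=\mathbf 1$ shows that at most $C_1^2\mu/\rho^2$ rows have a sum exceeding $\rho\sqrt\mu$ in absolute value. By Cauchy–Schwarz, these rows contribute at most $c_1\mu\|z\|_2$ to $\|Az\|_1$. Replace them by sign rows with sum zero, and append further such rows as needed. This gives a sign matrix with any prescribed number of at least $\kappa\mu$ rows, and
$$\|Az\|_1\ge c_1\mu\|z\|_2,\qquad\|A\mathbf 1\|_\infty\le\rho\sqrt\mu. \tag{3}$$

*Proof of Theorem 5.14(b).*

**The grid.** Let $M$ be a large multiple of $4$, and put $N=M^{n-1}$ and $L=(n+1)M$. Let $\mu$ be the largest even number with $\kappa\mu\le N/4$. Take $A$ as in (3) with $N/4$ rows.

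The *level* of an integer vector $a$ is $\sum a_i$. The *grid* consists of those $a$ with $1\le a_1,\dots,a_{n-1}\le M$ and level in $[nM,L]$. It has $M+1$ levels with $N$ points each. Put $t(a)=(\sqrt{a_1},\dots,\sqrt{a_n})$.

Call the $M/2$ even grid levels below $L$ *active*. Call a point on such a level *active* if $a_1$ is odd. On each active level, pair up the $N/2$ active points, and index the pairs by the rows of $A$.

**The instance.** Take the following convex sets, each intersected with the ball $\|t\|^2\le L$.

- For $1\le i\le n$ and $1\le j\le L$, take $\mu$ copies of the halfspace $t_i\ge\sqrt j$.
- For $1\le j\le L$, take $\mu$ *balls of level $j$*. Each is the open ball $\|t\|^2<j$ together with some points $t(a)$ for grid points $a$ of level $j$.

An inactive grid point is put in the first $\mu/2$ balls of its level. The first point of an active pair is put in the balls where its row of $A$ has $+1$. The second is put in those where the row has $-1$. In total there are $m=(n+1)^2M\mu$ sets.

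A point with $\|t\|^2\le L$ lies in at most $\mu\lfloor\|t\|^2\rfloor$ halfspaces and in exactly $\mu(L-\lfloor\|t\|^2\rfloor)$ open balls. Equality holds at the grid points. So the mean consensus on the grid is $\bar\omega=\mu L+\mu/2$, and by (3)
$$\omega\le\bar\omega+\rho\sqrt\mu/2. \tag{4}$$

Put $\tau=1/(8(n+1)^2)$ and $\sigma=\delta\mu$, where the constant $\delta>0$ is fixed below. Choose the least $M$ with $\sigma\ge1$ and $\tau M\sigma\ge s$. Then $M=\Theta(s^{1/n})$.

**One block.** Let $w$ be a block and $W=w(H)$. Let $z_j\in\mathbb R^\mu$ list its weights on the balls of level $j$. Put $f(a)=w(I(t(a)))$ and
$$\Gamma=\sum_{a\in\text{grid}}\big(\omega(w)-f(a)\big).$$
Every term is nonnegative. For active $a$, consider
$$F(a)=f(a)-f(a+e_1)-f(a+e_n)+f(a+e_1+e_n).$$
The halfspaces cancel in this expression, and the last three points are inactive grid points. So $F(a)$ equals the weight of the balls of its own level that contain $t(a)$, plus a term depending only on the level.

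For a pair $a,a'$ of level $j$, it follows that $F(a)-F(a')$ is the corresponding entry of $Az_j$. Its coefficients sum to zero, so its absolute value is at most the sum of the eight corresponding terms of $\Gamma$. The quadruples of different active points are disjoint, as the parities of $a_1$ and of the level show. Hence
$$c_1\mu\sum_{j\text{ active}}\|z_j\|_2\le\Gamma. \tag{5}$$

Call an active level *heavy* if $z_j$ has more than $\sigma$ nonzero entries. There are at most $\tau M$ heavy levels. On the other active levels, $\|z_j\|_1\le\sqrt\sigma\|z_j\|_2$.

Let $h(l)$ be the total weight of the halfspaces $t_n\ge\sqrt l$. For a grid point $a$ on an active level $j$,
$$\omega(w)-f(a+e_n)\ge f(a-e_n)-f(a+e_n)\ge\|z_j\|_1-h(a_n)-h(a_n+1).$$
Each value of $a_n$ occurs at most $N/M$ times on a level. Summing over the points of the heavy levels gives
$$\sum_{j\text{ heavy}}\|z_j\|_1\le\Gamma/N+2\tau W.$$
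Combining this with (5) and $\mu=\Theta(N)$, we get
$$\sum_{j\text{ active}}\|z_j\|_1\le C_2\sqrt\sigma\,\Gamma/N+2\tau W, \tag{6}$$
where $C_2$ is an absolute constant.

**All blocks.** Sum (6) over a certificate of value $U$. The left sides add up to $M\mu/2$. The terms $2\tau W$ add up to $2\tau m=M\mu/4$. The numbers $\Gamma$ add up to $N(M+1)(U-\bar\omega)$. Therefore
$$U-\bar\omega\ge\frac{\mu}{8C_2\sqrt\sigma}=\frac{\sqrt\mu}{8C_2\sqrt\delta}.$$
Take $\delta=(8C_2\rho)^{-2}$. By (4),
$$U-\omega\ge\rho\sqrt\mu/2=\Omega\big(mM^{-(n+1)/2}\big)=\Omega(ms^{-\gamma}).$$

To obtain larger $m$, repeat every set equally often. Merging the copies and rescaling turns a certificate for the new instance into one for the old, without increasing the block size. □

## 6. Conclusions

For convex constraints in fixed dimension, no outlier rate forces exhaustive testing once an error of $\varepsilon m$ is accepted. A single list with a linear number of tests then serves all instances. We have determined its optimal length and, for $n\ge2$, the best accuracy of blocks of a given size, both up to factors depending on $n$.

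Two questions remain. The exponent in Theorem 3.9 lies between $n$ and $n(n+1)$, and we have not determined it. We also have no explicit design that attains the bound of Theorem 3.8.

## References

[1] C. Olsson, O. Enqvist and F. Kahl. A polynomial-time bound for matching and registration with outliers. *CVPR*, 2008.

[2] O. Enqvist, E. Ask, F. Kahl and K. Åström. Robust fitting for multiple view geometry. *ECCV*, 2012.

[3] T.-J. Chin, Z. Cai and F. Neumann. Robust fitting in computer vision: easy or hard? *ECCV*, 2018.

[4] Á. Parra Bustos and T.-J. Chin. Guaranteed outlier removal for rotation search. *ICCV*, 2015.

[5] Z. Cai, T.-J. Chin and V. Koltun. Consensus maximization tree search revisited. *ICCV*, 2019.

[6] H. Yang and L. Carlone. One ring to rule them all: certifiably robust geometric perception with outliers. *NeurIPS*, 2020.

[7] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16, 1965.

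[8] L. Montejano and D. Oliveros. Tolerance in Helly-type theorems. *Discrete Comput. Geom.*, 45, 2011.

[9] M. Katchalski and A. Liu. A problem of geometry in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 75, 1979.

[10] S. Chakraborty, R. Pratap, S. Roy and S. Saraf. Helly-type theorems in property testing. *LATIN*, 2014.

[11] J. Fox, M. Gromov, V. Lafforgue, A. Naor and J. Pach. Overlap properties of geometric expanders. *J. Reine Angew. Math.*, 671, 2012.

[12] M. Tancer. Non-representability of finite projective planes by convex sets. *Proc. Amer. Math. Soc.*, 138, 2010.

[13] P. Schnider. Enclosing depth and other depth measures. *Combinatorica*, 43, 2023.

[14] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13, 2000.

[15] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9, 1993.

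[16] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21, 1996.

[17] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13, 1995.

[18] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148, 2011.

[19] A. Lopez and P. Soberón. Discrepancy theory, Tverberg's theorem, and regression depth. arXiv:2609.24775, 2026.

[20] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2, 1964.

[21] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[22] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

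[23] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

[24] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44, 2015.

[25] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.*, 589, 2005.
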